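\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\bf An Elementary Proof of Drift Consensus for Distributed Time Synchronization with Bounded Delays and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the drift consensus theorem of Stankovi\'c, Stankovi\'c and Johansson. The setting is their global model: Poisson broadcasts with dropouts, bounded delays and measurement noise, nonnegative link gains that are positive on a spanning tree, and their decreasing local step sizes. For all three types of their algorithm, the corrected drifts are shown to converge to a common value with probability one (w.p.1) and in every $L^p$, $p<\infty$, hence in the mean square sense. The proof uses a Poisson tail bound, summation by parts, and the contraction produced by a stochastic matrix with a positive column. It does not require the noise to be independent or to have zero mean. For step size parameter $\zeta'<1$ the same estimates improve the rates of the original paper; for one of the three types this improvement needs independent zero mean noise.
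\end{abstract}

\section{Introduction}

The nodes of a sensor network can relate their measurements to one another only if their clocks run at a common rate. \emph{Consensus based} protocols pursue this goal by local exchanges of time stamps, \emph{e.g.}, \cite{scfi}. Delays and reading errors corrupt these stamps, and several protocols have been designed to tolerate bounded disturbances \cite{ggl,tian,he}. Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} proposed an asynchronous recursion of stochastic approximation type, driven by \emph{increments of local time}. Their main result \cite[Theorem~1]{ssj}, on which their analysis of rates and offsets is built, states that the corrected drifts reach consensus in the mean square sense and w.p.1.

Theirs is the only proof of this theorem known to us. It expands the random step sizes asymptotically following \cite{ned}, block diagonalizes the mean update matrix, and solves a Lyapunov equation. It then estimates two coupled Lyapunov functions, tracking the correlations between overlapping increments arc by arc, and concludes by the stochastic approximation methods of Chen and of Huang and Manton (see, \emph{e.g.}, \cite{chen,huma}).

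Here we give a proof that needs none of these steps. The key observation is that the accumulated noise is small \emph{on every sample path}. For increments of fixed length the noise telescopes, and for increments of growing length the step sizes are summable. Probability is therefore needed only to count messages. We introduce one random variable $R$, with an exponential tail, such that the traffic is regular after time $R^2$. From then on, the recursion is an averaging process with a summable error. Before then, the state grows by at most $\exp(CR^{\theta})$ with $\theta<1$. Mean square convergence thus follows from convergence w.p.1 by domination.

The individual tools are classical. Controlling partial sums of the noise over blocks of bounded total gain goes back to Kushner and Clark \cite{kc}. The substitution behind Lemma~\ref{lm3} is a near-identity transformation of the kind used for perturbed difference equations \cite{bl}; see also \cite{mp} for conditionally summable perturbations. The positive column argument is Markov's \cite{sen}. Products of stochastic matrices were applied to noisy consensus by Huang \cite{huang}, and contraction along a spanning tree with fading weights appears in \cite{shi}. A separation of regular from irregular local counters is also used in the recent analysis \cite{gkss} of noisy averaging. Our contribution is the reduction of the theorem of \cite{ssj} to these tools, including the pathwise bound that settles the mean square assertion.

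\section{Synchronization Algorithms}

\subsection{Time and Network Models}

We recall the setting of \cite{ssj}. The network is a directed graph with nodes $1,\dots,n$ and arc set $\mathcal E$, without self-loops. At absolute time $t\ge0$ the clock of node $i$ reads
\[
\tau_i(t)=\alpha_i t+\beta_i+\xi_i(t),
\]
with drift $\alpha_i\neq0$, offset $\beta_i$ and measurement noise $\xi_i$. The node scales its readings by a parameter $\hat a_i$, initially $1$. Its \emph{corrected drift} is $\hat g_i=\hat a_i\alpha_i$.

Node $j$ broadcasts at the ticks of a Poisson process of rate $\mu_j>0$. On an arc $(j,i)$, each broadcast is heard independently with probability $p_{ij}>0$. The sending times $t_0<t_1<\cdots$ of the messages heard on this arc thus form a Poisson process of rate $\lambda_{ij}=\mu_jp_{ij}$. Below, ``message'' always means a message that is heard, and the arc is omitted from the notation. Message $l$ arrives at time $\bar t_l=t_l+\bar\delta^{j,i}+\eta_i(\bar t_l)$, where $\bar\delta^{j,i}$ is the constant part of the delay and $\eta_i$ the random part.

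\subsection{Drift Correction Algorithm}

Message $l$ on the arc $(j,i)$ triggers the update
\begin{equation}\label{ai}
\hat a_i\leftarrow\hat a_i+\varepsilon\gamma_{ij}\bigl\{\hat a_j[\tau_j(t_l)-\tau_j(t_m)]-\hat a_i[\tau_i(\bar t_l)-\tau_i(\bar t_m)]\bigr\},
\end{equation}
where $\varepsilon$ is a step size and $\gamma_{ij}\ge0$ a fixed weight. There are three choices of $m$:
\begin{itemize}
\item[a)] $m=l-L$, with a fixed integer $L\ge1$ (\emph{AlgDrift.a});
\item[b)] $m=\lfloor\nu l\rfloor$, with a fixed $\nu\in(0,1)$ (\emph{AlgDrift.b});
\item[c)] $m=l_0$, with a fixed integer $l_0\ge0$ (\emph{AlgDrift.c}).
\end{itemize}
The first few messages, for which the rule does not give $0\le m<l$, are only stored. For them we put $m=l$.

\subsection{Global Model}

As in \cite[Section~2.4]{ssj}, the messages of the whole network are numbered $k=1,2,\dots$ tick by tick, and each update uses the current values of $\hat a_i$ and $\hat a_j$. Delays therefore enter through the clock readings.

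Suppose that iteration $k$ processes message $l$ of the arc $(j,i)$, with step size $\varepsilon(k)$. Put $t(k)=t_l$ and $\Delta t(k)=t_l-t_m$, and let $e_1,\dots,e_n$ be the unit vectors. Multiplying \eqref{ai} by $\alpha_i$ gives, for $\hat g=[\hat g_1\ldots\hat g_n]^T$,
\begin{equation}\label{model}
\hat g(k+1)=[W(k)+N(k)]\,\hat g(k),
\end{equation}
where
\begin{align*}
W(k)&=I+w(k)\,e_i(e_j-e_i)^T, \qquad w(k)=\alpha_i\gamma_{ij}\,\varepsilon(k)\Delta t(k),\\
N(k)&=\varepsilon(k)(U_l-U_m),\\
U_l&=\alpha_i\gamma_{ij}\,e_i\Bigl[\frac{\xi_j(t_l)}{\alpha_j}\,e_j-\Bigl(\frac{\xi_i(\bar t_l)}{\alpha_i}+\eta_i(\bar t_l)\Bigr)e_i\Bigr]^T .
\end{align*}
This is the global recursion (20) of \cite{ssj}. There $\Delta t(k)$ is written with reception times. That convention only adds $\alpha_i\gamma_{ij}\eta_i(\bar t_l)e_i(e_j-e_i)^T$ to $U_l$, and all that follows applies to it as well.

\section{Convergence Analysis}

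\subsection{Preliminaries}

We make the following assumptions.

(A1) The gains $\alpha_i\gamma_{ij}$ are nonnegative, and they are positive on the arcs of a spanning tree directed away from its root.

(A2) All the values of $|\xi_i|$ and $|\eta_i|$ are bounded by a constant w.p.1.

(A3) $\varepsilon(k)=\nu_i(k)^{-\zeta}$, where $\nu_i(k)$ counts the messages received by the updating node $i$ in iterations $1,\dots,k$. Here $\zeta=\zeta'$ in case a), $\zeta=1+\zeta'$ in cases b) and c), and $\frac12<\zeta'\le1$.

\begin{remark}
(A3) is the assumption of \cite{ssj}. (A2) is weaker than its counterpart there, which also requires independent, zero mean, i.i.d.\ sequences. For clocks that run forward and positive weights, (A1) is the spanning tree assumption of \cite{ssj}. The sign convention is implicit in Lemma~2 of that paper and cannot be omitted. Indeed, for a single noiseless arc $(1,2)$ with $\alpha_2\gamma_{21}\le0$, every update multiplies $\hat g_2-\hat g_1$ by $1-w(k)\ge1$.
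\end{remark}

We write $\|\cdot\|$ for the maximum norm and the induced matrix norm. A \emph{stochastic} matrix is nonnegative with unit row sums, so it has norm one. The letters $c$ and $C$ denote positive deterministic constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. The size of iteration $k$ is measured by
\begin{equation}\label{v}
v(k)=\|W(k)-I\|+\|N(k)\|=2w(k)+\|N(k)\|\le C\varepsilon(k)(1+\Delta t(k)).
\end{equation}
For a time interval $J$, we write $k\in J$ when $t(k)\in J$, and we put
\[
\sigma(J)=\max_{k'}\Bigl\|\sum_{k\in J,\ k\le k'}N(k)\Bigr\| .
\]

All proofs are in the Appendix. The first lemma is the only probabilistic estimate needed for consensus.

\begin{lemma}\label{lm1}
For every integer $R_0\ge1$ there is an integer valued random variable $R\ge R_0$, determined by the sending times, with $P\{R>r\}\le Ce^{-cr}$ for $r\ge R_0$ and with the following property. For all integers $h\ge R$ and $0\le s\le2h^2$, the number of messages sent on each arc $(j,i)$ during $[s,s+h)$ lies between $\lambda_{ij}h/2$ and $2\lambda_{ij}h$.
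\end{lemma}

From now on $R_0$ is a sufficiently large constant. The constants in the next lemma do not depend on it.

\begin{lemma}\label{lm2}
Let (A1)--(A3) hold, let $h$ and $s$ be integers with $R\le h\le s\le h^2$, and let $J=[s,s+2h)$. Then:
\begin{itemize}
\item[(i)] $\sum_{k\in J}v(k)\le Chs^{-\zeta'}$;
\item[(ii)] $\sigma(J)\le Cs^{-\zeta'}$, and in cases b) and c) even $\sigma(J)\le Chs^{-1-\zeta'}$;
\item[(iii)] if $s\ge R^2$, then for each arc of the spanning tree the sum of $w(k)$ over its iterations $k\in J$ is at least $chs^{-\zeta'}$.
\end{itemize}
\end{lemma}

The last lemma says that a perturbation of an averaging process matters only through its partial sums.

\begin{lemma}\label{lm3}
Let $a\le k<b$ be the iterations in an interval $J$. Suppose that their matrices $W(k)$ are stochastic and that $\sum_{k\in J}v(k)\le B$. Then, for $a\le k\le b$,
\[
\|\hat g(k)-W(k-1)\cdots W(a)\,\hat g(a)\|\le(1+2B)e^{B}\,\sigma(J)\,\|\hat g(a)\|.
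\]
\end{lemma}

\subsection{Convergence of Drift Correction Algorithm}

Let $\mathbf 1=[1\ldots1]^T$. The case $p=2$ of the following result contains \cite[Theorem~1]{ssj}.

\begin{theorem}\label{th1}
Under (A1)--(A3), for each of the three choices of $m$ there is a random variable $\chi^*$, with finite moments of all orders, such that the solution of \eqref{model} satisfies $\hat g(k)\to\chi^*\mathbf 1$ w.p.1 and in $L^p$ for every $p<\infty$.
\end{theorem}

\begin{remark}
In \cite{ssj} the conclusion is also expressed through $\tilde g=T^{-1}\hat g$, where $T$ is a constant matrix with first column $\mathbf 1$. That form follows from $T^{-1}\chi^*\mathbf 1=\chi^*e_1$. In the recursions written there for $\tilde g$, the step size is replaced by its leading term $c_ik^{-\zeta}$, with constants $c_i>0$. Our proof covers this variant too. It uses only that $\varepsilon(k)$ is nonincreasing along each arc, is at most $C(l+1)^{-\zeta}$, and satisfies \eqref{eps} below.
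\end{remark}

The same estimates bound the \emph{disagreement} $D(x)=\max_ix_i-\min_ix_i$. The next result is a by-product and is not used for Theorem~\ref{th1}.

\begin{theorem}\label{th2}
Let (A1)--(A3) hold with $\zeta'<1$. Then $\sup_kk^{\rho}D(\hat g(k))$ has finite moments of all orders for:
\begin{itemize}
\item[-] $\rho=\zeta'$ (\emph{AlgDrift.a});
\item[-] $\rho=1$ (\emph{AlgDrift.b} and \emph{AlgDrift.c});
\item[-] any $0<\rho<1+\zeta'/2$ (\emph{AlgDrift.b}), provided that, given the ticks and dropouts, the matrices $U_0,U_1,\dots$ of each arc are independent and have zero mean.
\end{itemize}
In particular, $k^{\rho'}D(\hat g(k))\to0$ in the mean square sense and w.p.1 for all $\rho'<\rho$.
\end{theorem}

\begin{remark}
The last proviso holds in the noise model of \cite{ssj}. For $\zeta'<1$, Theorem~2 of that paper gives the exponents below $\zeta'-\frac12$, $\zeta'+\frac12$ and $\zeta'$ in cases a), b) and c), respectively. Its proof also mentions that exponents below $1$ are attainable w.p.1 in case c). We make no rate claim for $\zeta'=1$.
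\end{remark}

\subsection{The Flooding Scheme}

Suppose that the root $i$ of the spanning tree has no incoming arc of positive weight. Then $\hat g_i(k)$ never changes, and Theorem~\ref{th1} shows that all the corrected drifts converge to it. This is the flooding result \cite[Corollary~2]{ssj}.

\section{Conclusion}

Under (A1)--(A3), drift consensus in the global model of \cite{ssj} follows from a count of messages and a deterministic comparison with noiseless averaging. The condition $\zeta'>\frac12$ makes the comparison errors summable and the initial growth integrable. The condition $\zeta'\le1$ lets every tree arc accumulate a fixed amount of weight in each block. The offset correction algorithms of \cite{ssj} have not been considered.

\appendix

\section{Proof of Lemma~\ref{lm1}}

By the Chernoff bound, a Poisson variable of mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. Call an integer $h\ge1$ \emph{bad} if the stated bounds fail for some arc and some integer $s\in[0,2h^2]$. Let $R$ be the least integer that is at least $R_0$ and exceeds every bad $h$. With $\lambda=\min\lambda_{ij}$, we have for integers $r\ge R_0$
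\[
P\{R>r\}\le\sum_{h\ge r}2|\mathcal E|(2h^2+1)e^{-\lambda h/8}\le Ce^{-cr}.
\]

\section{Proof of Lemma~\ref{lm2}}

It suffices to treat one arc, since (i) and (ii) then follow by adding over the arcs. Let its messages in $J$ have the indices $l_1\le l\le l_2$. Lemma~\ref{lm1}, applied to the two halves of $J$, gives $l_2-l_1+1\asymp h$. Applied to $[0,s)$ and to $[0,3s)\supseteq J$, it gives $cs\le l\le\nu_i(k)\le k\le Cs$. Hence
\begin{equation}\label{eps}
\varepsilon(k)\asymp s^{-\zeta}\qquad(k\in J).
\end{equation}

\emph{Case a).} Since $R_0$ is large, each of $[s-h,s)$ and $[s+h,s+2h)$ contains at least $L$ messages of the arc. Each gap between consecutive messages belongs to at most $L$ increments, so
\[
h\le t_{l_2}-t_{l_1-1}\le\sum_{l=l_1}^{l_2}(t_l-t_{l-L})\le L(t_{l_2}-t_{l_1-L})\le3Lh .
\]
Together with \eqref{v} and \eqref{eps}, this gives (i) and (iii). The partial sums of $U_l-U_{l-L}$ telescope, so their norms are at most $2L\sup_l\|U_l\|\le C$. The step sizes are nonincreasing along the arc. Summation by parts therefore bounds the weighted partial sums by $C$ times the first step size, which gives (ii).

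\emph{Cases b) and c).} Now $\varepsilon(k)\asymp s^{-1-\zeta'}$ and $\Delta t(k)\le3s$, so (i) and (ii) follow by adding norms. For (iii) it suffices to show that $\Delta t(k)\ge cs$. We have $l-m\ge c_1s$ for a constant $c_1>0$. Put $h'=\lfloor c_1s/(2\lambda_{ij})\rfloor$. As $s\ge R^2$ and $R_0$ is large, $h'\ge R$ and $3s\le2(h')^2$. By Lemma~\ref{lm1}, the interval $[\lfloor t_m\rfloor,\lfloor t_m\rfloor+h')$ contains at most $c_1s$ messages of the arc. It cannot contain all of $t_m,\dots,t_l$, and so $t_l-t_m\ge h'-1\ge cs$.

\section{Proof of Lemma~\ref{lm3}}

Since $\|\hat g(k+1)-\hat g(k)\|\le v(k)\|\hat g(k)\|$, we have $\|\hat g(k)\|\le G:=e^B\|\hat g(a)\|$ for $a\le k\le b$. Put $S(k)=\sum_{a\le u<k}N(u)$ and $z(k)=[I-S(k)]\hat g(k)$. Substituting $N(k)=S(k+1)-S(k)$ into \eqref{model} gives
\[
z(k+1)-W(k)z(k)=[W(k)-I]S(k)\hat g(k)-S(k+1)[\hat g(k+1)-\hat g(k)].
\]
The right-hand side has norm at most $2v(k)\sigma(J)G$. As $\|W(k)\|=1$ and $z(a)=\hat g(a)$, it follows that
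\[
\|z(k)-W(k-1)\cdots W(a)\hat g(a)\|\le2B\sigma(J)G .
\]
Adding $\|\hat g(k)-z(k)\|\le\sigma(J)G$ completes the proof.

\section{Proof of Theorem~\ref{th1}}

Fix $\theta$ with $\max(\frac34,2-2\zeta')<\theta<1$. We work on a sample path on which $R$ is finite and the bound in (A2) holds.

\emph{Step 1: growth before time $R^2$.} We claim that
\begin{equation}\label{early}
\sum_{k\in[0,R^2)}\log(1+v(k))\le CR^{\theta}.
\end{equation}
The intervals $[uR,(u+2)R)$, $u=1,\dots,R$, cover $[R,R^2)$. By Lemma~\ref{lm2}(i) they contribute at most
\[
C\sum_{u\le R}R(uR)^{-\zeta'}\le CR^{2-2\zeta'}\log R .
\]
In $[0,R)$ each arc has at most $CR$ messages, with $\Delta t(k)\le R$ and $\varepsilon(k)\le(l+1)^{-\zeta}$. By \eqref{v}, those with $l<\sqrt R$ contribute at most $C\sqrt R\log R$. In case a), the increments $\Delta t(k)$ of the arc add up to at most $LR$, so the remaining messages contribute at most $CR^{-1/4}\cdot R$. In cases b) and c), they contribute at most $CR\sum_{l\ge\sqrt R}l^{-3/2}\le CR^{3/4}$. This proves \eqref{early}.

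\emph{Step 2: comparison with averaging after time $R^2$.} If $t(k)\ge R^2$, then Lemma~\ref{lm2}(i) with $s=\lfloor t(k)\rfloor$ and $h=\lceil\sqrt s\,\rceil$ gives $v(k)\le CR^{1-2\zeta'}\le1$, because $R_0$ is large. Thus $0\le w(k)\le\frac12$, and $W(k)$ is stochastic.

Divide $[R^2,\infty)$ into blocks $J_q=[s_q,s_{q+1})$, where
\[
s_0=R^2,\qquad h_q=\lceil s_q^{\zeta'}\rceil,\qquad s_{q+1}=s_q+2h_q .
\]
Since $R\le h_q\le s_q\le h_q^2$, Lemma~\ref{lm2} applies to every block. It gives $\sum_{k\in J_q}v(k)\le C$. Writing $\sigma_q=\sigma(J_q)$ and using $s_{q+1}\le3s_q$, we also get
\begin{equation}\label{sum}
\sum_q\sigma_q\le C\sum_q(s_{q+1}-s_q)s_q^{-2\zeta'}\le C\int_1^\infty t^{-2\zeta'}dt\le C .
\end{equation}
Let $k_q$ be the first iteration in $J_q$, and let $x_q=\hat g(k_q)$. By Lemma~\ref{lm3},
\begin{equation}\label{block}
\|\hat g(k)-W(k-1)\cdots W(k_q)x_q\|\le C\sigma_q\|x_q\|\qquad(k_q\le k\le k_{q+1}).
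\end{equation}
In particular, $\|\hat g(k)\|\le(1+C\sigma_q)\|x_q\|$ for these $k$. With \eqref{early} and \eqref{sum}, this yields
\begin{equation}\label{M}
M:=\sup_k\|\hat g(k)\|\le C\exp(CR^{\theta}).
\end{equation}

\emph{Step 3: contraction.} Let $P_q=W(k_{q+1}-1)\cdots W(k_q)$, and let $H$ be the sum of $e_ie_j^T$ over the arcs $(j,i)$ of the spanning tree. As $0\le w(k)\le\frac12$, we have entrywise
\[
W(k)\ge e^{-2w(k)}\bigl(I+w(k)e_ie_j^T\bigr).
\]
Multiply these inequalities over the block and discard the nonnegative matrix terms of degree two or more. By Lemma~\ref{lm2}(i) and (iii), $P_q\ge c(I+H)$.

Every node is reachable from the root in fewer than $n$ steps, so the root's column of $(I+H)^n$ has all entries at least $1$. The same column of the stochastic matrix $P=P_{q+n-1}\cdots P_q$ therefore has all entries at least a constant $\kappa\in(0,1)$. Subtracting $\kappa$ from this column shifts all coordinates of $Px$ equally and leaves a nonnegative matrix with row sums $1-\kappa$. Hence $D(Px)\le(1-\kappa)D(x)$ for all $x$, and \eqref{block} gives
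\begin{equation}\label{contr}
D(x_{q+n})\le(1-\kappa)D(x_q)+CM(\sigma_q+\dots+\sigma_{q+n-1}).
\end{equation}

\emph{Step 4: convergence.} Summing \eqref{contr} over $q\le Q$ and using \eqref{sum}, we obtain $\kappa\sum_{q\le Q}D(x_q)\le CM$ for every $Q$. A stochastic matrix moves a vector $x$ by at most $D(x)$, so \eqref{block} implies
\[
\|\hat g(k)-x_q\|\le D(x_q)+CM\sigma_q\qquad(k_q\le k\le k_{q+1}).
\]
The right-hand side is summable in $q$. Hence $\hat g(k)$ converges, and its limit has the form $\chi^*\mathbf 1$ because $D(x_q)\to0$. This proves convergence w.p.1.

Finally, $R$ has an exponential tail and $\theta<1$, so \eqref{M} shows that $M$ has finite moments of all orders. Since $|\chi^*|\le M$ and $\|\hat g(k)-\chi^*\mathbf 1\|\le2M$, dominated convergence completes the proof.

\section{Proof of Theorem~\ref{th2}}

We first show that $\sigma_q\le Ys_q^{-\rho}$ for all $q$, where $Y\ge1$ has finite moments of all orders. In the first two cases, Lemma~\ref{lm2}(ii) gives this with a constant $Y$.

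In the third case, condition on the ticks and dropouts; this fixes the blocks and the step sizes. On a given arc, each $U_u$ occurs in at most $2+1/\nu$ of the matrices $N(k)$. An entry of a partial sum of these matrices over $J_q$ is therefore of the form $\sum_ua_uX_u$, where the $X_u$ are independent, have zero mean and satisfy $|X_u|\le1$, and
\[
\sum_ua_u^2\le Ch_qs_q^{-2-2\zeta'}\le Cs_q^{-2-\zeta'}.
\]
Hoeffding's inequality \cite{hoef} states that $P\{|\sum a_uX_u|>y\}\le2\exp(-y^2/(2\sum a_u^2))$. The $s_q$ are distinct integers, so a union bound over blocks, arcs, entries and partial sums gives, for $y\ge1$,
\[
P\Bigl\{\sup_qs_q^{\rho}\sigma_q>y\Bigr\}\le\sum_{s\ge1}Cs\exp\bigl(-cy^2s^{2+\zeta'-2\rho}\bigr)\le Ce^{-cy^2}.
\]
Thus $Y=1+\sup_qs_q^\rho\sigma_q$ has the required properties.

Now put $d_q=s_q^{\rho}D(x_q)$. We have $s_{q+1}/s_q\le1+4R^{2\zeta'-2}$ and $\zeta'<1$. For large $R_0$, \eqref{contr} therefore gives
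\[
d_{q+n}\le(1-\kappa/2)d_q+CMY .
\]
Since $d_q\le CMR^{2\rho}$ for $q<n$, it follows that $d_q\le CMYR^{2\rho}$ for all $q$. For $k\in J_q$ we have $k\le Cs_q$ and, by \eqref{block}, $D(\hat g(k))\le D(x_q)+CM\sigma_q$. For $k<k_0$ we have $k\le CR^2$ and $D(\hat g(k))\le2M$. Hence $\sup_kk^\rho D(\hat g(k))\le CMYR^{2\rho}$, which has finite moments of all orders by H\"older's inequality.

\end{document}
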